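# Regression between latent variables: consistent estimation whenever it is possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression function between latent variables of a common factor analysis model is to be estimated from a sample of the manifest variables. We construct a single estimate which is strongly consistent for every distribution of the manifest variables that admits a consistent estimate at all. The latent predictor may be multivariate and needs neither moments nor a density, and the latent response need only be square integrable. With three indicators, each of the two main hypotheses of Kohler, Müller and Walk, subgaussian tails and a characteristic function without zeros, can be dropped, and the remaining one weakened considerably. One error per component of the predictor has to satisfy a condition $\mathbf E\Phi(|\epsilon|)<\infty$. The results hold if and only if $\Phi(t)/t\to\infty$.

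*Key words and phrases:* Common factor analysis, identifiability, latent variables, least squares, nonparametric regression, universal consistency.

*AMS classification:* Primary 62G08; secondary 62G20.

## 1 Introduction

Let $(Z_1,Z_2)$ take values in $\mathbb R^p\times\mathbb R$, with $\mathbf EZ_2^2<\infty$, and let $m(z)=\mathbf E\{Z_2|Z_1=z\}$. Predicting $Z_2$ by $f(Z_1)$ instead of $m(Z_1)$ increases the mean squared error by the $L_2$ error

$$\int|f(z)-m(z)|^2\,\mathbf P_{Z_1}(dz).$$

A sequence of estimates is weakly (strongly) consistent if its $L_2$ error tends to zero in probability (almost surely). When $(Z_1,Z_2)$ can be sampled directly, consistency is attainable without any further assumption; see Stone (1977) and Györfi et al. (2002).

We ask what remains of this distribution-free theory when $Z_1$ and $Z_2$ are latent. Only the indicators

$$X=AZ_1+\epsilon\in\mathbb R^d,\qquad Y=bZ_2+\delta\in\mathbb R^l\tag{1}$$

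are observed. The loadings $A$ and $b$ are unknown, and so are the distributions of the independent errors $\epsilon_1,\dots,\epsilon_d,\delta_1,\dots,\delta_l$.

Kelava et al. (2017) obtained a consistent estimate of a Lipschitz continuous $m$ in this model. The result closest to ours is Theorem 1 of Kohler, Müller and Walk (2014). For $p=1$, $d,l\ge3$, nonzero loadings and centered errors, it gives strong consistency of a trigonometric least squares estimate without any smoothness of $m$. It assumes that all latent variables and errors are subgaussian, and also that the characteristic function of $(X,Y)$ has no zeros. Remarks 2 and 3 of that paper raise the questions of multivariate predictors, general function spaces and weaker moment conditions. Consistency in this model is also the subject of the thesis of Müller (2018).

Kernel methods for regression with errors in variables (Fan and Truong (1993), Schennach (2004), Delaigle, Hall and Meister (2008)) rely on a design density and on smoothness. Identification from repeated measurements goes back to Kotlarski (1967). Zeros of characteristic functions were admitted by Neumann (2007) and Evdokimov and White (2012). The latter also treat the case of one light-tailed error, while Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2025) treat light-tailed signals. Neumann (2007) and Arellano and Bonhomme (2019) estimate latent distributions by minimum distance. Such results do not settle our problem, because $m$ does not depend continuously on the latent distribution. Indeed, Theorem 3 exhibits an identifiable class in which $m$ cannot be estimated consistently.

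We prove three results.

1. One estimate is strongly consistent whenever consistent estimation is possible, and we characterize when this is the case (Theorem 1). The dimension is arbitrary and the function spaces are general.
2. With three indicators per component of $Z_1$, mild explicit conditions suffice, also for an ordinary least squares estimate (Theorem 2). This answers the three questions above.
3. Our moment condition on the errors cannot be weakened (Theorem 3).

The estimate looks for a function whose excess risk is small in all models that fit the data. Several ingredients have precedents. Topological criteria for consistent estimation go back to Le Cam and Schwartz (1960). Worst-case excess risk is minimized, in another context, by Agarwal and Zhang (2022). The aim of succeeding whenever success is possible was formulated by Hanneke (2021) for learning from stochastic processes. Our identification argument refines those cited above and differentiates logarithms of characteristic functions, as in Bonhomme and Robin (2010). The negative result moves a small mass far out, as in Bahadur and Savage (1956). A related gap between first and higher moments was found by Dembo and Peres (1994) for tests about a mean.

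### 1.1 Notation

We write $\varphi_W$ and $\varphi_P$ for the characteristic functions of a random variable $W$ and a distribution $P$. A function *vanishes on no interval* if its set of zeros has empty interior. A real random variable is *determinate* if all its moments are finite and no other distribution on $\mathbb R$ has the same moments. This holds, for instance, if $\mathbf Ee^{c|W|}<\infty$ for some $c>0$.

Truncation at $\pm B$ is denoted by $T_B$, and $C_c^\infty$ is the space of smooth functions on $\mathbb R^p$ with compact support. Estimates are jointly Borel measurable in their argument and the data. For distributions on $\mathbb R^{d+l}$ we use the metric

$$\Delta(P,P')=\Big(\int|\varphi_P-\varphi_{P'}|^2\,d\gamma\Big)^{1/2},$$

where $\gamma$ is the standard normal distribution.

### 1.2 Outline

Section 2 introduces the estimates, Section 3 states the results, and Section 4 contains the proofs.

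## 2 Definition of the estimate

Let $d\ge p$ and $l\ge1$. Two objects are fixed in advance.

The first is the set $\Lambda$ of admissible loadings $(A,b)$. It is a union of compact sets $\Lambda_1\subseteq\Lambda_2\subseteq\dots$. To fix the scales, we require that $b_1=1$ and that the first $p$ rows of $A$ form the identity matrix. The main example, for $d\ge3p$, is the set $\Lambda^*$ of all such pairs in which rows $p+r$ and $2p+r$ of $A$ are nonzero multiples of the $r$-th unit vector, $r=1,\dots,p$.

The second is a continuous function $\Phi:[0,\infty)\to[0,\infty)$ with

$$\Phi(t)/t\to\infty\quad(t\to\infty).\tag{2}$$

The convergence may be arbitrarily slow.

A *model* specifies the loadings and the distributions in (1). Let $\mathcal M$ be the class of models such that

**A1)** $(A,b)\in\Lambda$,

**A2)** $(Z_1,Z_2),\epsilon_1,\dots,\epsilon_d,\delta_1,\dots,\delta_l$ are independent,

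**A3)** $\mathbf EZ_2^2<\infty$,

**A4)** $\epsilon_1,\dots,\epsilon_p$ and $\delta_1$ are integrable with mean zero,

**A5)** $\mathbf E\Phi(|\epsilon_r|)<\infty$ for $r=1,\dots,p$.

No moments of $Z_1$ or of the remaining errors are required. The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Let $\hat P_n$ be their empirical distribution and $\bar Y_n=\frac1n\sum_{i=1}^nY_i^{(1)}$.

We estimate $\mathbf EZ_2$ separately by $\bar Y_n$, and therefore work with candidate models whose response is centered. For $k\in\mathbb N$ let $\Theta_k$ consist of all tuples $\theta=(A,b,Q,\nu_1,\dots,\nu_{d+l})$ with the following properties:

- $(A,b)\in\Lambda_k$;
- $Q$ is the distribution of an $\mathbb R^p\times\mathbb R$-valued vector $(Z,V)$ with $\mathbf EV=0$ and $\mathbf EV^2\le k$;
- the $\nu_j$ are distributions on $\mathbb R$, with $\int\Phi(|t|)\,\nu_r(dt)\le k$ and $\int t\,\nu_r(dt)=0$ for $r\le p$.

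With the Euclidean topology for the loadings and the weak topology for the distributions, $\Theta_k$ is separable and metrizable. Let $P_\theta$ be the distribution of $(AZ,bV)$ convolved with $\nu_1\otimes\dots\otimes\nu_{d+l}$. Put $\mu_\theta=\mathbf P_Z$, $m_\theta(z)=\mathbf E\{V|Z=z\}$ and, for bounded Borel $f$,

$$R_\theta(f)=\mathbf E\{f(Z)^2-2f(Z)V\}=\int|f-m_\theta|^2d\mu_\theta-\int m_\theta^2\,d\mu_\theta.\tag{3}$$

The candidates that fit the data form the set

$$\mathcal C_{n,k}=\{\theta\in\Theta_k:\Delta(P_\theta,\hat P_n)<n^{-1/5}\}.$$

Next choose nonempty sets $\mathcal F_1,\mathcal F_2,\dots$ of real functions on $\mathbb R^p$ such that

**F1)** each $\mathcal F_k$ is countable, uniformly bounded and equicontinuous,

**F2)** for every $g\in C_c^\infty$ there are $f_k\in\mathcal F_k$ with $\sup_k\|f_k\|_\infty<\infty$ and $f_k\to g$ uniformly on compact sets.

One example is given by the trigonometric polynomials of degree at most $k$ and period $4\sqrt k$ in each variable, with rational coefficients in $[-k,k]$. Another is given by combinations, with such coefficients, of continuous tensor product B-splines on a grid of mesh $1/k$ in $[-k,k]^p$. The excess risk of $f$ relative to $\mathcal F_k$ is

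$$\mathcal E_k(f,\theta)=R_\theta(f)-\inf_{h\in\mathcal F_k}R_\theta(h).$$

Let $\hat k_n$ be the largest $k\le n$ for which some $f\in\mathcal F_n$ satisfies

$$\mathcal E_k(f,\theta)\le1/k\quad\text{for all }\theta\in\mathcal C_{n,k}.\tag{4}$$

Let $\hat f_n$ be the first such $f$ for $k=\hat k_n$ in a fixed enumeration of $\mathcal F_n$. If there is no such $k$, let $\hat k_n=0$ and $\hat f_n=0$. Our estimate is

$$m_n=\bar Y_n+\hat f_n.\tag{5}$$

We also define an ordinary least squares estimate, based on an estimated sample of the latent variables. The candidates whose $Q$ is the empirical distribution of finitely many points are dense in $\Theta_k$. Indeed, draw a sample from a given $Q$, center its last coordinates, and rescale them to mean square $k$ if their mean square exceeds $k$. By the strong law of large numbers the resulting empirical distributions converge weakly to $Q$ almost surely. Fix a dense sequence of such candidates in each nonempty $\Theta_k$.

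Let $\tilde k_n$ be the largest $k\le n$ such that $\mathcal C_{n,k}\neq\emptyset$ and

$$|R_\theta(f)-R_{\theta'}(f)|\le1/k\quad\text{for all }\theta,\theta'\in\mathcal C_{n,k},\ f\in\mathcal F_k.\tag{6}$$

The set $\mathcal C_{n,\tilde k_n}$ is open by Lemma 2 a) below, so it contains a first member of the dense sequence. Let $(\hat z_{1,i},\hat v_i)$, $i=1,\dots,N$, be its points, and put $\hat z_{2,i}=\hat v_i+\bar Y_n$. Define $\tilde m_n$ as the first function in $\bar Y_n+\mathcal F_{\tilde k_n}$ which minimizes

$$\frac1N\sum_{i=1}^N|f(\hat z_{1,i})-\hat z_{2,i}|^2\tag{7}$$

over this set up to $1/\tilde k_n$. If there is no such $k$, put $\tilde m_n=\bar Y_n$.

For fixed $\theta$, the condition $\theta\in\mathcal C_{n,k}$ defines an open set of samples. Hence so do the condition $\mathcal C_{n,k}\ne\emptyset$, the failure of (4) for a given $f$, and the failure of (6). Both estimates are therefore measurable.

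## 3 Main results

Let $\mathcal M(P)$ be the set of models in $\mathcal M$ under which $(X,Y)$ has distribution $P$. The data cannot distinguish between these models.

**Theorem 1.** *Let $m_n$ be defined by (5). For every $P$ with $\mathcal M(P)\ne\emptyset$, the following statements are equivalent.*

*(i) There are nonrandom Borel functions $h_1,h_2,\dots$ such that $\int|h_n-m|^2d\mathbf P_{Z_1}\to0$ in every model from $\mathcal M(P)$.*

*(ii) Some sequence of estimates is weakly consistent in every model from $\mathcal M(P)$.*

*(iii) In every model from $\mathcal M(P)$,*

$$\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz)\to0\quad\text{almost surely.}$$

The estimates in (ii) may be tailored to $P$, whereas $m_n$ does not depend on $P$. Condition (i) holds in particular if the models in $\mathcal M(P)$ have a common regression function. The next theorem gives explicit conditions for this.

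**Theorem 2.** *Let $\Lambda\subseteq\Lambda^*$ and consider a model from $\mathcal M$. Assume that for each $r\le p$ the four random variables*

$$Z_1^{(r)},\quad\epsilon_r,\quad\epsilon_{p+r},\quad\epsilon_{2p+r}$$

*satisfy one of the following conditions:*

*C1) at least one of them is determinate;*

*C2) at least two of them have a characteristic function which vanishes on no interval.*

*Then $m_n$ and the least squares estimate $\tilde m_n$ are strongly consistent.*

In the univariate case we obtain the following.

**Corollary 1.** *Let $p=1$, $d\ge3$, $l\ge1$, $\Lambda=\Lambda^*$ and $\Phi(t)=t\log(1+t)$, and assume A1)–A4). Then $m_n$ and $\tilde m_n$ are strongly consistent in each of the following cases:*

*a) $\varphi_{X^{(1)}}$ vanishes on no interval and $\mathbf E\{|\epsilon_1|\log(1+|\epsilon_1|)\}<\infty$;*

*b) $\mathbf Ee^{c|\epsilon_1|}<\infty$ for some $c>0$.*

Indeed, a) implies C2) because $\varphi_{X^{(1)}}=\varphi_{Z_1}\varphi_{\epsilon_1}$, and b) implies A5) and C1).

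Every model covered by Kohler, Müller and Walk (2014) satisfies both a) and b). Case a) dispenses with exponential moments. Case b) dispenses with all conditions on characteristic functions and covers *every* distribution of $(Z_1,Z_2)$ with $\mathbf EZ_2^2<\infty$. It is thus a strong universal consistency result, and for vanishing errors it reduces to the classical one.

Condition (2) is necessary.

**Theorem 3.** *Let $p=1$ and $d,l\ge1$, and let $\Phi:[0,\infty)\to[0,\infty)$ be continuous with $\liminf_{t\to\infty}\Phi(t)/t<\infty$. Consider the models satisfying A2) in which all loadings equal one, $Z_1$ and $Z_2$ are bounded and nonconstant, every error $e$ has mean zero and satisfies $\mathbf E\Phi(|e|)<\infty$, and $\varphi_{(X,Y)}$ has no zeros. No sequence of estimates is weakly consistent in all of these models.*

For $\Phi(t)=t$ and $d,l\ge3$, this shows that the six structural assumptions of Kohler, Müller and Walk (2014) do not by themselves allow consistent estimation, although they identify the model.

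**Remark 1.** In C2), "two" cannot be replaced by "one", and in C1) finiteness of all moments is not enough. To see this, take $\Phi(t)=t^2$. Let $q$ be a density with all moments finite whose characteristic function is nonnegative and vanishes outside $[-1,1]$. An example is the normalized square of the Fourier transform of a smooth, even, nonnegative bump supported in $[-1/2,1/2]$.

Let $p=1$, $d=3$, $\delta=0$, let all loadings be one, and let each $\epsilon_j$ have density $q$. Let the density $q_1$ of $Z_1$ be the average of $q$ and the standard normal density, so that $\varphi_{Z_1}>0$. Let $Z_2\in\{-1,1\}$ have one of the two regression functions

$$m_\pm(z)=\pm\frac{q(z)\cos(5z)}{2q_1(z)}.$$

The Fourier transform of $m_\pm q_1$ vanishes on $[-3,3]$, so $\varphi_{(Z_1,Z_2)}(t,v)$ does not depend on the sign for $|t|\le3$. The product $\prod_j\varphi_{\epsilon_j}(u_j)$ vanishes unless $|u_1+u_2+u_3|\le3$. Thus both models give the same $P$, and no estimate is consistent in both.

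**Remark 2.** Theorem 1 applies even when $P$ does not determine $\mathbf P_{Z_1}$. Let $p=1$, $d=l=3$, and let $\Lambda$ prescribe that all loadings are one. With $\Phi$ and $q$ as above, let all six errors have density $q$ and let $Z_2=Z_1$. As in Remark 1, the densities $q(z)$ and $q(z)(1+\cos8z)$ of $Z_1$ give the same $P$.

Nevertheless (i) holds. Under $P$, the differences $X^{(1)}-Y^{(1)}$ and $X^{(2)}-Y^{(2)}$ are centered, square integrable and uncorrelated. In any model from $\mathcal M(P)$ their independent summands are then square integrable, and $Z_1-Z_2$ has mean and variance zero. So $m(z)=z$ throughout $\mathcal M(P)$.

**Remark 3.** The results concern consistency only. We claim neither a rate of convergence nor an efficient algorithm for computing the estimates.

## 4 Proofs

Let $\mathcal M(P)\ne\emptyset$, let $c=\mathbf EY^{(1)}$ under $P$, and put

$$K_k=\{\theta\in\Theta_k:P_\theta=P\}.$$

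Replacing $Z_2$ by $V=Z_2-c$ and $\delta$ by $\delta+cb$ turns a model from $\mathcal M(P)$ into a candidate $\theta$ which lies in $K_k$ for all large $k$. It satisfies

$$\mathbf P_{Z_1}=\mu_\theta,\qquad m=c+m_\theta.\tag{8}$$

Every $\theta\in K_k$ arises in this way. Indeed, its error $Y^{(1)}-V$ is integrable with mean $c$, so the replacement can be reversed.

The space $C_c^\infty$ is dense in $L_2(\mu)$ for every distribution $\mu$ on $\mathbb R^p$. Hence F2) and dominated convergence give, for every candidate $\theta$,

$$a_k(\theta):=\inf_{f\in\mathcal F_k}\int|f-m_\theta|^2d\mu_\theta\to0\quad(k\to\infty).\tag{9}$$

Moreover, by (3),

$$\int|f-m_\theta|^2d\mu_\theta=\mathcal E_k(f,\theta)+a_k(\theta).\tag{10}$$

**Lemma 1.** *Convergence in the metric $\Delta$ is equivalent to weak convergence. If the data have distribution $P$, then almost surely $\Delta(\hat P_n,P)<n^{-1/5}$ for all large $n$.*

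**Proof.** Weak convergence implies convergence in $\Delta$ by dominated convergence. Conversely, if $\Delta(P_j,P)\to0$, every subsequence has a further subsequence along which $\varphi_{P_j}\to\varphi_P$ almost everywhere. Fourier inversion and dominated convergence give $\int g\,dP_j\to\int g\,dP$ for all smooth $g$ with compact support. Since $P$ is a probability measure, this is weak convergence.

For each $t$, the difference $\varphi_{\hat P_n}(t)-\varphi_P(t)$ is an average of $n$ independent centered variables bounded by $2$. Its fourth absolute moment is at most $Cn^{-2}$, with an absolute constant $C$. The inequalities of Jensen and Markov yield

$$\mathbf P\{\Delta(\hat P_n,P)\ge n^{-1/5}\}\le n^{4/5}\,\mathbf E\Delta(\hat P_n,P)^4\le Cn^{-6/5}.$$

The Borel–Cantelli lemma completes the proof. □

**Lemma 2.** *Fix $k$ and let $\theta_1,\theta_2,\ldots\in\Theta_k$.*

*a) If $\theta_j\to\theta$, then $\Delta(P_{\theta_j},P_\theta)\to0$.*

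*b) If $\theta_j\to\theta\in\Theta_k$ and $\mathcal F$ is countable, uniformly bounded and equicontinuous, then $\sup_{f\in\mathcal F}|R_{\theta_j}(f)-R_\theta(f)|\to0$.*

*c) If $\Delta(P_{\theta_j},P)\to0$, then a subsequence of $(\theta_j)$ converges to an element of $K_k$. In particular, $K_k$ is compact.*

**Proof.** a) We have

$$\varphi_{P_\theta}(u,v)=\varphi_Q(A^Tu,b^Tv)\prod_{i=1}^d\varphi_{\nu_i}(u_i)\prod_{i=1}^l\varphi_{\nu_{d+i}}(v_i),$$

and weak convergence implies locally uniform convergence of characteristic functions. So $\varphi_{P_{\theta_j}}\to\varphi_{P_\theta}$ pointwise.

b) By Skorokhod's representation, take $(Z_j',V_j')$ and $(Z',V')$ with the distributions $Q_j$ and $Q$ such that $(Z_j',V_j')\to(Z',V')$ almost surely. The second moments of the $V_j'$ are bounded, so $\mathbf E|V_j'-V'|\to0$. Let $B$ bound the functions in $\mathcal F$. Then $\omega_j=\sup_{f\in\mathcal F}|f(Z_j')-f(Z')|$ is at most $2B$ and tends to zero almost surely. The supremum in question is at most

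$$2B\,\mathbf E\omega_j+2B\,\mathbf E|V_j'-V'|+2\,\mathbf E\{\omega_j|V'|\}\to0.$$

c) By Lemma 1 the distributions of the manifest variables are tight along the sequence. The moment bounds give tightness for $V$ and for the first $p$ errors. Subtracting these errors from the first $p$ manifest variables gives tightness for $Z$. Since the loadings are bounded, another subtraction gives tightness for all remaining errors.

By Prokhorov's theorem and the compactness of $\Lambda_k$, all components of $\theta_j$ converge along a subsequence. The moment bounds pass to the limit by Fatou's lemma. The conditions of mean zero pass to the limit by uniform integrability, which for the errors follows from (2). So the limit lies in $\Theta_k$, and by a) in $K_k$. □

The next lemma is the main step. It turns consistency in each single model into a bound that holds uniformly on $K_k$ for one smooth function.

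**Lemma 3.** *Assume (ii) of Theorem 1. Then for every $k$ there is $g_k\in C_c^\infty$ with $\mathcal E_k(g_k,\theta)<1/k$ for all $\theta\in K_k$.*

**Proof.** Suppose that this fails for some $k$. Then $K_k\ne\emptyset$. By Lemma 2, $K_k$ is compact and $\mathcal E_k(g,\cdot)\in C(K_k)$ for $g\in C_c^\infty$. The sets

$$\mathcal U=\{H\in C(K_k):\max H<1/k\},$$

$$\mathcal V=\{H\in C(K_k):H\ge\mathcal E_k(g,\cdot)\text{ for some }g\in C_c^\infty\}$$

are disjoint. The first is open and convex. The second is convex, because $\mathcal E_k(g,\theta)$ is convex in $g$.

By the Hahn–Banach theorem there is a nonzero continuous linear functional $\pi$ on $C(K_k)$ with $\sup_{\mathcal U}\pi\le\inf_{\mathcal V}\pi$. Subtracting a nonnegative function does not lead out of $\mathcal U$, so $\pi$ is positive. After normalization it is a probability measure on $K_k$, and $\sup_{\mathcal U}\pi=1/k$. Therefore

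$$\int\mathcal E_k(g,\theta)\,\pi(d\theta)\ge1/k\tag{11}$$

for all $g\in C_c^\infty$.

Let $\bar Q$ be the mixture of the distributions $Q$ with respect to $\pi$, and let $\bar\mu$ be its marginal on $\mathbb R^p$. For bounded Borel $g$,

$$\int R_\theta(g)\,\pi(d\theta)=\int\big(g(z)^2-2g(z)v\big)\,\bar Q(d(z,v)).$$

Since $\int v^2d\bar Q\le k$, the right-hand side is continuous in $g\in L_2(\bar\mu)$. By density of $C_c^\infty$, (11) holds for all bounded Borel functions $g$.

Now let $m_n^*$ be the estimates from (ii), let $B=\sup_{f\in\mathcal F_k}\|f\|_\infty$, and define

$$h_n(z)=\mathbf E\,T_B\big(m_n^*(z)-c\big).$$

The expectation is over the data, so $h_n$ is the same for all models in $\mathcal M(P)$. For every $\theta\in K_k$, Jensen's inequality, (8) and (ii) give

$$\int|h_n-T_Bm_\theta|^2d\mu_\theta\le\mathbf E\min\Big\{4B^2,\int|m_n^*-c-m_\theta|^2d\mu_\theta\Big\}\to0.$$

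Hence $\mathcal E_k(h_n,\theta)\to\mathcal E_k(T_Bm_\theta,\theta)$. This limit is nonpositive, because $|T_Bm_\theta-m_\theta|\le|f-m_\theta|$ pointwise for all $f\in\mathcal F_k$. Since $|\mathcal E_k(h_n,\theta)|\le2B^2+4B\sqrt k$, dominated convergence yields

$$\lim_{n\to\infty}\int\mathcal E_k(h_n,\theta)\,\pi(d\theta)\le0.$$

This contradicts (11). □

The remaining lemmas concern identification. We use the theorem of M. Riesz that the polynomials are dense in $L_2(\mathbf P_W)$ whenever $W$ is determinate (see Section 2.3 in Akhiezer (1965)).

**Lemma 4.** *Let $W$ be determinate.*

*a) If $\varphi_{\tilde W}=\varphi_W$ near zero, then $\mathbf P_{\tilde W}=\mathbf P_W$.*

*b) Let $H$ be a complex square integrable random variable. If $\mathbf E\{He^{itW}\}=0$ for all $t$ in a nonempty open interval, then this holds for all real $t$. In particular, $\varphi_W$ vanishes on no interval.*

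**Proof.** a) The function $\varphi_{\tilde W}$ is infinitely differentiable near zero. So $\tilde W$ has all moments, and they equal those of $W$.

b) Let $t_0$ lie in the interval. Differentiation under the expectation, justified by the Cauchy–Schwarz inequality, gives $\mathbf E\{He^{it_0W}W^j\}=0$ for all $j\ge0$. By the theorem of Riesz, $e^{it_0W}\mathbf E\{H|W\}=0$ almost surely, which proves the claim. For the last statement take $H=1$ and use $\varphi_W(0)=1$. □

**Lemma 5.** *Let $W,e_1,e_2,e_3$ be independent real random variables with $\mathbf Ee_1=0$, and let $\alpha_1=1$ and $\alpha_2\alpha_3\ne0$. Let $\tilde W,\tilde e_j,\tilde\alpha_j$ have the same properties, and assume that $(\alpha_jW+e_j)_{j\le3}$ and $(\tilde\alpha_j\tilde W+\tilde e_j)_{j\le3}$ have the same distribution. If $W,e_1,e_2,e_3$ satisfy C1) or C2), then one of the following holds.*

*(I) $W$ is determinate, $\mathbf P_{\tilde W}=\mathbf P_W$, and $\varphi_{\tilde e_1}=\varphi_{e_1}$ near zero.*

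*(II) For some $j$ we have $\tilde\alpha_j=\alpha_j$ and $\varphi_{\tilde e_j}=\varphi_{e_j}$, and this function vanishes on no interval.*

**Proof.** Let $L$ and $\lambda_j$ be the continuous logarithms of $\varphi_W$ and $\varphi_{e_j}$ near zero which vanish at zero. On a small open cube around the origin,

$$L(\alpha^Tu)+\sum_{j=1}^3\lambda_j(u_j)=\tilde L(\tilde\alpha^Tu)+\sum_{j=1}^3\tilde\lambda_j(u_j).\tag{12}$$

We differentiate on this cube in the sense of Schwartz distributions, so that no moments are needed. Put $D=\partial_1^2[L(\alpha^Tu)]$ and $\tilde D=\partial_1^2[\tilde L(\tilde\alpha^Tu)]$. Since $\partial_j[L(\alpha^Tu)]=\alpha_j\partial_1[L(\alpha^Tu)]$, the three mixed second derivatives of (12) give

$$\alpha_2D=\tilde\alpha_2\tilde D,\qquad\alpha_3D=\tilde\alpha_3\tilde D,\qquad\alpha_2\alpha_3D=\tilde\alpha_2\tilde\alpha_3\tilde D.$$

Either $D=\tilde D=0$, or both are nonzero. In the second case, substituting each of the first two equations into the third gives $\alpha=\tilde\alpha$. So $D=\tilde D$ in both cases.

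Applying $\partial_1^2$ to (12) now shows that $\lambda_1-\tilde\lambda_1$ is affine near zero. Its value and derivative at zero vanish, because $\mathbf Ee_1=\mathbf E\tilde e_1=0$. Thus $\lambda_1=\tilde\lambda_1$ near zero. Taking $u_2=u_3=0$ in (12) gives $L=\tilde L$ near zero. If $W$ is determinate, (I) follows from Lemma 4 a).

Assume from now on that $W$ is not determinate. Then $D\ne0$. Otherwise $L$ would be linear near zero, with purely imaginary slope since $L(-t)=\overline{L(t)}$, and $W$ would be constant by Lemma 4 a). Hence $\alpha=\tilde\alpha$, and (12) gives $\varphi_{e_j}=\varphi_{\tilde e_j}$ near zero for all $j$. If some $e_j$ is determinate, (II) follows from Lemma 4.

It remains to treat C2). Put $\psi_0(t)=\varphi_W(-t)$ and $\psi_j(t)=\varphi_{e_j}(t/\alpha_j)$ for $j=1,2,3$, and define $\tilde\psi_j$ likewise. Equality of the two joint distributions means that

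$$\prod_{j=0}^3\psi_j(t_j)=\prod_{j=0}^3\tilde\psi_j(t_j)\quad\text{whenever }t_0+t_1+t_2+t_3=0.$$

Choose $\eta>0$ such that $\psi_j=\tilde\psi_j\ne0$ on $(-\eta,\eta)$ for all four indices. By C2) there are $j\ge1$ and $j'\ne j$ such that $\psi_j$ and $\psi_{j'}$ vanish on no interval. Take $t_j=t+s$ and $t_{j'}=-t$, and let the other two arguments be $-s$ and $0$. After cancellation,

$$\psi_j(t+s)\,\psi_{j'}(-t)=\tilde\psi_j(t+s)\,\tilde\psi_{j'}(-t)\qquad(t\in\mathbb R,\ |s|<\eta).\tag{13}$$

Suppose that $\psi_j=\tilde\psi_j$ on $[0,T)$ for some $T\ge\eta$. The zero sets of $\psi_j$ and $\psi_{j'}$ are closed and nowhere dense, so there is $t\in(T-\eta/2,T)$ with $\psi_j(t)\psi_{j'}(-t)\ne0$. For $s=0$, (13) gives $\tilde\psi_{j'}(-t)=\psi_{j'}(-t)\ne0$. For general $s$ it then gives $\psi_j=\tilde\psi_j$ on $[0,T+\eta/2)$. By induction and complex conjugation, $\psi_j=\tilde\psi_j$ on $\mathbb R$. This proves (II). □

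**Lemma 6.** *Let a model satisfy the assumptions of Theorem 2, and let $P$ be its distribution of $(X,Y)$. Then all models in $\mathcal M(P)$ have the same $\mathbf P_{Z_1}$ and, almost everywhere with respect to it, the same regression function.*

**Proof.** Let $\mu=\mathbf P_{Z_1}$ and $m$ belong to the given model, and let $\tilde\mu$ and $\tilde m$ belong to another model from $\mathcal M(P)$. For each $r\le p$ apply Lemma 5 to $(X^{(r)},X^{(p+r)},X^{(2p+r)})$. In case (I) select the first of these indicators, and in case (II) the $j$-th. Divide the selected indicator by its loading, which is the same in both models.

This gives an observable vector $X^*=Z_1+\epsilon^*$, where $\epsilon^*$ has independent components. The function $\varphi_{\epsilon^*}$ is nonzero and the same in both models on a set $S_1\times\dots\times S_p$. Here $S_r$ is an open interval around zero in case (I), and is dense in $\mathbb R$ in case (II). By A2) and $\mathbf E\delta_1=0$,

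$$\mathbf Ee^{iu^TX^*}=\varphi_{\epsilon^*}(u)\int e^{iu^Tz}\mu(dz),$$

$$\mathbf E\{Y^{(1)}e^{iu^TX^*}\}=\varphi_{\epsilon^*}(u)\int e^{iu^Tz}m(z)\,\mu(dz),$$

and likewise in the second model. So the Fourier transforms of the signed measures $\mu-\tilde\mu$ and $m\mu-\tilde m\tilde\mu$ vanish on $S_1\times\dots\times S_p$. By continuity we may replace $S_r$ by $\mathbb R$ in case (II).

Let $\rho=(\mu+\tilde\mu)/2$. The densities of $\mu$ and $\tilde\mu$ with respect to $\rho$ are bounded by $2$, so each of the two signed measures has a density $h\in L_2(\rho)$. In case (I) the $r$-th marginal of $\rho$ is determinate. Fix $u_s\in S_s$ for $s\neq r$, and apply Lemma 4 b) on the probability space $(\mathbb R^p,\rho)$ with

$$W(z)=z_r,\qquad H(z)=h(z)\exp\Big(i\sum_{s\ne r}u_sz_s\Big).$$

It shows that $S_r$ may again be replaced by $\mathbb R$. Treating the coordinates one after another, we find that both Fourier transforms vanish everywhere. Hence $\mu=\tilde\mu$ and $m=\tilde m$ $\mu$-almost everywhere. □

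**Proof of Theorem 1.** Each of (i) and (iii) implies (ii), since nonrandom functions are estimates. Assume (ii) and take $g_k$ from Lemma 3. By (8)–(10), the functions $h_k=c+g_k$ satisfy (i).

To prove (iii), fix a sequence of data for which $\bar Y_n\to c$ and $\Delta(\hat P_n,P)<n^{-1/5}$ for all large $n$. By the strong law of large numbers and Lemma 1, almost every sequence has these properties.

We first show that $\hat k_n\to\infty$. Fix $k$, and let $f_n\in\mathcal F_n$ approximate $g_k$ as in F2). It suffices to show that $f_n$ satisfies (4) for all large $n$. Otherwise there are, along a subsequence, $\theta_n\in\mathcal C_{n,k}$ with $\mathcal E_k(f_n,\theta_n)>1/k$. Since eventually $\Delta(P_{\theta_n},P)<2n^{-1/5}$, Lemma 2 c) lets us assume that $\theta_n\to\theta'\in K_k$.

The measures $\mu_{\theta_n}$ are then tight. By the Cauchy–Schwarz inequality and F2),

$$|R_{\theta_n}(f_n)-R_{\theta_n}(g_k)|\le\big(\|f_n\|_\infty+\|g_k\|_\infty+2\sqrt k\big)\Big(\int|f_n-g_k|^2d\mu_{\theta_n}\Big)^{1/2}\to0.$$

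Together with Lemma 2 b) this gives $\mathcal E_k(g_k,\theta')\ge1/k$, contrary to Lemma 3. Thus $\hat k_n\to\infty$.

Now let $\theta$ correspond to any model from $\mathcal M(P)$. For large $n$ we have $\theta\in K_{\hat k_n}\subseteq\mathcal C_{n,\hat k_n}$. Then (4) and (8)–(10) yield

$$\int|m_n-m|^2d\mathbf P_{Z_1}\le2|\bar Y_n-c|^2+\frac2{\hat k_n}+2a_{\hat k_n}(\theta)\to0.\qquad\square$$

**Proof of Theorem 2.** By Lemma 6, condition (i) of Theorem 1 holds with $h_n=m$. So $m_n$ is strongly consistent.

For $\tilde m_n$, fix a sequence of data as in the previous proof, and let $\theta$ correspond to the true model. Fix $k$ so large that $\theta\in K_k$. Then $\theta\in\mathcal C_{n,k}$ for large $n$. If (6) failed for infinitely many $n$, parts c) and b) of Lemma 2 would give $\theta',\theta''\in K_k$ with

$$\sup_{f\in\mathcal F_k}|R_{\theta'}(f)-R_{\theta''}(f)|\ge1/k.$$

This is impossible by Lemma 6, (3) and (8). Hence $\tilde k_n\to\infty$, and $\theta\in\mathcal C_{n,\tilde k_n}$ for large $n$.

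Let $\hat\theta$ be the candidate which supplies the estimated sample. At $\bar Y_n+f$, the criterion (7) equals $R_{\hat\theta}(f)$ plus a term not depending on $f$. Applying (6) twice gives $\mathcal E_{\tilde k_n}(\tilde m_n-\bar Y_n,\theta)\le3/\tilde k_n$. By (8)–(10),

$$\int|\tilde m_n-m|^2d\mathbf P_{Z_1}\le2|\bar Y_n-c|^2+\frac6{\tilde k_n}+2a_{\tilde k_n}(\theta)\to0.\qquad\square$$

**Proof of Theorem 3.** Choose a constant $C$ and an unbounded set $S\subseteq[2,\infty)$ with $\Phi(s)\le Cs$ for $s\in S$. Given $s_1,s_2,\ldots\in S$, put $q_j=2^{-j}/(1+s_j)$. For $k\in\mathbb N\cup\{\infty\}$ let $G_k$ be the distribution which puts mass $q_j$ at $1+s_j$ for each $j\le k$, and the remaining mass at zero. Then $G_k(\{0\})\ge2/3$, and $G_k$ has mean $\tau_k=1-2^{-k}$, where $\tau_\infty=1$.

Let $\mathbf P\{W=0\}=2/3$ and $\mathbf P\{W=2^{-j}\}=2^{-j}/3$ for $j\ge1$. Let $\xi_1,\dots,\xi_d$ have distribution $G_k$ and be independent of each other and of $W$. Define the model $M_k$ by unit loadings and

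$$Z_1=W+\tau_k,\qquad Z_2=\mathbf 1_{\{W>0\}},\qquad\epsilon_j=\xi_j-\tau_k,\qquad\delta=0.$$

These models belong to the class in the theorem. The errors are centered, and for finite $k$ they are bounded. For $k=\infty$ we have

$$\mathbf E\Phi(|\epsilon_1|)\le\Phi(1)+C\sum_jq_js_j\le\Phi(1)+C.$$

Finally, $X^{(j)}=W+\xi_j$. So $\varphi_{(X,Y)}$ is a product of $d+1$ characteristic functions of distributions with an atom of mass at least $2/3$, and each factor has modulus at least $1/3$.

In every $M_k$ the point $1$ is an atom of $Z_1$. For finite $k$ it corresponds to $W=2^{-k}$, so $m(1)=1$. In $M_\infty$ it corresponds to $W=0$, so it has mass $2/3$ and $m(1)=0$.

Suppose that $m_n^*$ is weakly consistent in the whole class. We choose the $s_k$ recursively, starting with $n_0=1$. Given $n_{k-1}$, take $s_k\in S$ with $s_k\ge4dn_{k-1}$. This determines $M_k$. By consistency in $M_k$ there is $n_k>n_{k-1}$ with

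$$\mathbf P_{M_k}\{m_{n_k}^*(1)>1/2\}\ge3/4.$$

The total variation distance between $G_k$ and $G_\infty$ is at most $\sum_{j>k}q_j\le1/(4dn_k)$. In both $M_k$ and $M_\infty$, a sample of size $n_k$ is the same function of $n_k$ copies of $W$ and $dn_k$ copies of $\xi_1$. The distributions of the two samples therefore differ by at most $1/4$ in total variation. Consequently

$$\mathbf P_{M_\infty}\{m_{n_k}^*(1)>1/2\}\ge1/2\quad\text{for all }k.$$

On this event the $L_2$ error in $M_\infty$ is at least $\frac23\cdot\frac14=\frac16$. This contradicts consistency in $M_\infty$. □

## References

[1] Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *Proceedings of the 35th Conference on Learning Theory*, PMLR **178**.

[2] Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver & Boyd, Edinburgh.

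[3] Arellano, M. and Bonhomme, S. (2019). Recovering latent variables by matching. arXiv:1912.13081.

[4] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, **27**, pp. 1115–1122.

[5] Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Review of Economic Studies*, **77**, pp. 491–533.

[6] Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2025). Deconvolution of repeated measurements corrupted by unknown noise. *Electronic Journal of Statistics*, **19**, pp. 4141–4173.

[7] Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics*, **36**, pp. 665–685.

[8] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, **22**, pp. 106–117.

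[9] Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory*, **28**, pp. 925–932.

[10] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, **21**, pp. 1900–1925.

[11] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, **50**, pp. 303–323.

[12] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[13] Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, **22**(130), pp. 1–116.

[14] Kelava, A., Kohler, M., Krzyżak, A. and Schaffland, T. F. (2017). Nonparametric estimation of a latent variable model. *Journal of Multivariate Analysis*, **154**, pp. 112–134.

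[15] Kohler, M., Müller, F. and Walk, H. (2014). Estimation of a regression function corresponding to latent variables. Preprint, Technische Universität Darmstadt.

[16] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, **20**, pp. 69–76.

[17] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, **31**, pp. 140–150.

[18] Müller, F. (2018). *Nichtparametrische Kurvenschätzung für latente Variablen.* Ph.D. thesis, Technische Universität Darmstadt.

[19] Neumann, M. H. (2007). Deconvolution from panel data with unknown error distribution. *Journal of Multivariate Analysis*, **98**, pp. 1955–1968.

[20] Schennach, S. M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory*, **20**, pp. 1046–1093.

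[21] Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, pp. 595–645.
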